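# A SHORT SOLUTION OF HUBER'S $\varepsilon$-NORMAL PROBLEM

Claude

*Autonomous unpublished manuscript*

Huber [3], for $\varepsilon\le\varepsilon_0\approx .03$, and Sacks and Ylvisaker [5], for $\varepsilon_0<\varepsilon<\frac12$, found the distribution of least Fisher information among the symmetric distributions within Kolmogorov distance $\varepsilon$ of the standard normal. The corresponding maximum likelihood estimate of location has minimax asymptotic variance over the members of this family with finite information. This note gives a short proof of both cases together. The condition on the tail is solved in closed form, and the intermediate value theorem then replaces the numerical bounds and implicit differentiation of [5].

**0. Introduction and summary.** Independent observations $X_1,\dots,X_n$ are drawn from $F(x-\theta)$, and $\theta$ is to be estimated when it is known only that $F$ lies in a family $\mathscr F$. As in [5], every distribution considered is symmetric and has an absolutely continuous density $f$ with $I(F)=E_F(f'/f)^2<\infty$.

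Let $G$ minimize $I$ over $\mathscr F$. The maximum likelihood estimate computed from $G$ is called *robust* if under every $F\in\mathscr F$ it is asymptotically normal about $\theta$ with asymptotic variance at most $1/I(G)$. This is Huber's minimax property, because at $G$ the value $1/I(G)$ cannot be improved by an $M$-estimate (by the Schwarz inequality) or indeed by any regular estimate [2].

Our subject is the $\varepsilon$-normal model
$$\mathscr F_\varepsilon=\{F\mid \sup\nolimits_x|F(x)-\Phi(x)|\le\varepsilon\},\qquad 0<\varepsilon<\tfrac12,$$
where $\Phi$ is the standard normal distribution and $\varphi=\Phi'$. (For $\varepsilon\ge\frac12$ the constraint is vacuous and $I$ has no minimum.) Huber treated small $\varepsilon$ in Section 9 of [3]. The main theorem of Sacks and Ylvisaker, Proposition 2 of [5], settles the remaining values. Section 4.5 of [4] presents both solutions and refers to [5] for the verification of the second. Wiens [6] extended them to other central distributions, and Collins and Wiens [1] to Lévy neighbourhoods.

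The difficulty is to show that the equations for the constants have a solution whose distribution lies in $\mathscr F_\varepsilon$. In [5] a shape parameter $\alpha$ is taken as the independent variable. A numerical inequality, checked on four intervals, shows that a scale $A(\alpha)$ exists. A second calculation finds the admissible $\alpha$, and implicit differentiation shows that $\varepsilon(\alpha)$ is monotone.

We instead fix $\varepsilon$ and vary the point at which the density meets $\varphi$. The rate of the exponential tail is then given by the formula (1.8), admissibility is immediate, and the one remaining equation changes sign between the ends of a half-line. This existence argument is the contribution of the note. The densities come from [3] and [5]. The optimality criterion, the three-piece form (1.3) and the verification by partial integration are Huber's [3], [4], and we prove what we use of them. Our comparison is with the proof in [5]; we have not seen the details of the existence proofs for the more general models of [1] and [6].

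Section 1 contains the whole proof, with uniqueness of the solution and sharpness of the threshold $\varepsilon_0$. Section 2 is a supplement on the linear function of order statistics considered in [5], and is not needed for the main theorem.

**1. Robust estimates for two models.** We begin with the sufficient half of Huber's criterion.

LEMMA. *Let $G\in\mathscr F$ have a positive density $g$ whose score $\psi=-g'/g$ is bounded, nondecreasing and Lipschitz, and put $u=2\psi'-\psi^2$. If $E_Fu\ge E_Gu$ for all $F\in\mathscr F$, then $G$ is the only minimizer of $I$ in $\mathscr F$ and its maximum likelihood estimate $\hat\theta$ is robust.*

PROOF. Finite information makes $f'$ integrable, so $f(\pm\infty)=0$ and $\int\psi f'=-E_F\psi'$. Hence
$$I(F)-E_Fu=E_F(\psi+f'/f)^2, \tag{1.1}$$
and $I(F)\ge E_Fu\ge E_Gu=I(G)$. Equality forces $f'=-\psi f$ a.e., that is, $F=G$.

Let $m=E_F\psi'$ and $v=E_F\psi^2$. Since $2m-v\ge I(G)>0$, we have $m>0$ and
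$$m^2\ge v(2m-v)\ge vI(G).$$
It remains to recall why $v/m^2$ is the asymptotic variance. Take $\theta=0$. Then $n^{1/2}\hat\theta$ is a zero of the nonincreasing function $Z_n(z)=n^{-1/2}\sum\psi(X_i-zn^{-1/2})$. The difference $Z_n(z)-Z_n(0)$ has mean tending to $-mz$ and variance $O(1/n)$, so $Z_n(z)$ tends in law to $N(-mz,v)$. The event $\{n^{1/2}\hat\theta<z\}$ lies between $\{Z_n(z)<0\}$ and $\{Z_n(z)\le0\}$, so $n^{1/2}\hat\theta$ tends in law to $N(0,v/m^2)$. ∎

For $A>0$ and $0<\alpha<\pi/2$, write $\beta=\alpha\tan\alpha$ and
$$f_{\alpha,A}(x)=\frac{\beta}{A(1+\beta)}\times\begin{cases}\cos^2(\alpha x/A), & |x|\le A,\\ \cos^2\alpha\; e^{-2\beta(|x|-A)/A}, & |x|>A.\end{cases} \tag{1.2}$$
The two parts have masses $(\beta+\sin^2\alpha)/(1+\beta)$ and $\cos^2\alpha/(1+\beta)$, so this is a density. Its score is $(2\alpha/A)\tan(\alpha x/A)$ on $[-A,A]$ and $\pm2\beta/A$ outside. Thus $u=4\alpha^2/A^2$ inside and $u=-4\beta^2/A^2$ outside, and $E_Fu$ increases with $\int_{-A}^Af$. The Lemma gives the first result of [5].

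PROPOSITION 1. *In the family $\{F\mid\int_{-A}^Af\ge1-\cos^2\alpha/(1+\beta)\}$, the density $f_{\alpha,A}$ has least information and its maximum likelihood estimate is robust.*

For the $\varepsilon$-normal model we attach the same two shapes to $\varphi$. Given any $a,\lambda>0$, define $b$ and $k\in(0,\pi/(2a))$ by
$$b=\max(a,\lambda),\qquad 2k\tan ka=\min(a,\lambda).$$
Let $g$ be the even function given on $[0,\infty)$, together with $\psi=-g'/g$, by
$$\begin{array}{lll} g(x)=\varphi(a)\cos^2kx/\cos^2ka,\quad & \psi(x)=2k\tan kx,\quad & 0\le x\le a,\\ g(x)=\varphi(x), & \psi(x)=x, & a<x<b,\\ g(x)=\varphi(b)e^{-\lambda(x-b)}, & \psi(x)=\lambda, & x\ge b.\end{array} \tag{1.3}$$
The middle line is absent when $\lambda\le a$. In either case $\psi$ is bounded, nondecreasing and Lipschitz. The mass removed from the centre and the mass added to the tail are
$$D(a,\lambda)=\int_0^a(\varphi-g),\qquad T(a,\lambda)=\int_b^\infty(g-\varphi)=\frac{\varphi(b)}{\lambda}-\Phi(-b).$$
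Both are continuous in $(a,\lambda)$. The equations to be solved are
$$D(a,\lambda)=T(a,\lambda)=\varepsilon. \tag{1.4}$$

PROPOSITION 2. *For $0<\varepsilon<\frac12$, exactly one $G_\varepsilon\in\mathscr F_\varepsilon$ has least information, and its maximum likelihood estimate is robust for $\mathscr F_\varepsilon$. Its density is (1.3), where $(a,\lambda)$ is the unique solution of (1.4). There is a constant $\varepsilon_0\in(0,\frac12)$ with the following properties.*

(i) *If $\varepsilon<\varepsilon_0$, then $a<b=\lambda$. This is Huber's solution.*

(ii) *If $\varepsilon\ge\varepsilon_0$, the density is $f_{\alpha,A}$, where $(\alpha,A)$ is the unique solution of*
$$\Phi(A)=\varepsilon+1-\frac{\cos^2\alpha}{2(1+\beta)},\qquad A\varphi(A)=\frac{\beta\cos^2\alpha}{1+\beta},\qquad A^2\ge2\beta. \tag{1.5}$$
*Here $A^2=2\beta$ exactly when $\varepsilon=\varepsilon_0$. For $\varepsilon<\varepsilon_0$, (1.5) has no solution.*

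The conditions (1.5) are (1.8)–(1.10) of [5], where $\varepsilon_0$ is likewise the value at which $A^2=2\beta$.

PROOF. *Any solution of (1.4) is optimal.* For any $a,\lambda$, the function $\psi$ is strictly convex on $[0,a]$, with $\psi(0)=0$ and $\psi(a)\le a$. Also $\lambda\le b$. Therefore
$$(\log(g/\varphi))'=x-\psi(x)\ge0\qquad\text{for }x\ge0, \tag{1.6}$$
with strict inequality on $(0,a)$. Since $g=\varphi$ on $[a,b]$, we have $g<\varphi$ on $[0,a)$ and $g\ge\varphi$ on $[b,\infty)$.

Suppose (1.4) holds. Then $g$ is the density of a distribution $G$. The difference $\Phi-G$ rises from $0$ to $\varepsilon$ on $[0,a]$, equals $\varepsilon$ on $[a,b]$, and then falls to $0$. So $G\in\mathscr F_\varepsilon$, and $F\ge G$ on $[a,b]$ for every $F\in\mathscr F_\varepsilon$.

On the three ranges of (1.3), $u$ equals $4k^2$, $2-x^2$ and $-\lambda^2$. Its jumps are downward. This is clear if $a=b$. If $a<b$, then $\psi'$ passes from $\psi'(a-)\ge\psi(a)/a=1$ to $1$ at $a$, and from $1$ to $0$ at $b$. Thus on $(0,\infty)$ the measure $-du$ is positive and carried by $[a,b]$. As $F-G$ vanishes at $0$ and $\infty$, partial integration gives
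$$E_Fu-E_Gu=2\int_{[a,b]}(F-G)\,(-du)\ge0,$$
and the Lemma applies. Since $G$ is unique and its score determines $a$ and $\lambda$, (1.4) has at most one solution.

*A solution exists.* Put $d(a)=D(a,a)$ and $t(a)=T(a,a)=\varphi(a)/a-\Phi(-a)$. Since $t'(a)=-\varphi(a)/a^2$, the function $t$ decreases strictly from $\infty$ to $0$. By (1.6),
$$d(a)=\int_0^a\varphi(x)\Big[1-\exp\Big(-\int_x^a(y-2k\tan ky)\,dy\Big)\Big]dx,\qquad \frac{2k\tan ka}{a}=1, \tag{1.7}$$
and $0<d(a)<\Phi(a)-\frac12$. The quotient in (1.7) increases in both $k$ and $a$, so $k$ decreases as $a$ grows. The positive inner integrand and both ranges of integration then grow. Hence $d$ increases, starting from $d(0+)=0$. The graphs of $d$ and $t$ therefore cross at a single point $a_0$, and we set
$$\varepsilon_0=d(a_0)=t(a_0)\in(0,\tfrac12).$$

If $\varepsilon\le\varepsilon_0$, choose $a\le a_0\le\lambda$ with $d(a)=\varepsilon=t(\lambda)$. This solves (1.4), because $D(a,\lambda)=d(a)$ and $T(a,\lambda)=t(\lambda)$ whenever $a\le\lambda$. Here $a=\lambda$ exactly when $\varepsilon=\varepsilon_0$.

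If $\varepsilon>\varepsilon_0$, choose $c<a_0$ with $t(c)=\varepsilon$, and for $a\ge c$ put
$$\lambda(a)=\frac{\varphi(a)}{\Phi(-a)+\varepsilon}. \tag{1.8}$$
The inequality $t(a)\le\varepsilon$ says precisely that $\lambda(a)\le a$, with equality only at $c$. Hence $b=a$ and $T(a,\lambda(a))=\varepsilon$ for all $a\ge c$. At the left end,
$$D(c,\lambda(c))=d(c)<\varepsilon_0<\varepsilon.$$
As $a\to\infty$ we have $a\lambda(a)\le a\varphi(a)/\varepsilon\to0$. Since $\psi\le\lambda(a)$, it follows that $\int_0^ag\le a\varphi(a)e^{a\lambda(a)}\to0$, and so
$$D(a,\lambda(a))\to\tfrac12>\varepsilon.$$
By continuity some $a>c$ solves (1.4), and it has $\lambda(a)<a$.

*The case $\lambda\le a$ is (1.5).* The substitution $A=a$, $\alpha=ka$, $\lambda=2\beta/A$ matches the pairs with $\lambda\le a$ one-to-one with the pairs $(\alpha,A)$ with $A^2\ge2\beta$. It makes $g$ a constant multiple of $f_{\alpha,A}$. The equation $D=T$ says that the multiple is $1$, that is, $f_{\alpha,A}(A)=\varphi(A)$. This is the second equation of (1.5). Given that, $T=\varepsilon$ reads $\cos^2\alpha/(2(1+\beta))-\Phi(-A)=\varepsilon$, which is the first. ∎

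One evaluation locates the threshold, since $\varepsilon_0$ lies between $d(a)$ and $t(a)$ for every $a$. Taking $ka=.83$ in (1.7) gives $a\approx1.3473$, $d(a)\approx.0301$ and $t(a)\approx.0305$. Thus $.030<\varepsilon_0<.031$.

**2. A non-robust estimate.** Sacks and Ylvisaker also showed that the linear function of order statistics which is efficient at $G_\varepsilon$ is not robust when $\varepsilon$ exceeds about $.07$. Collins and Wiens [1] proved such a result for Lévy neighbourhoods, by finding a subfamily over which the variance is *smallest* at the least informative distribution. In the present notation their idea takes only a few lines and applies for every $0<\varepsilon<\frac12$.

Write $G=G_\varepsilon$ and $I=I(G)$. The estimate has weight function $w=\psi'(G^{-1})/I$. When $F$ has a positive continuous density, its asymptotic variance is given by the standard formula (cf. (2.3) of [5])
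$$V(F)=\int_0^1\!\!\int_0^1(\min(r,s)-rs)\,w(r)w(s)\,dF^{-1}(r)\,dF^{-1}(s). \tag{2.1}$$

Let $h\not\equiv0$ be odd and smooth, with compact support in $(-a,a)$. Let $F$ be the law of $Y+\delta h(Y)$, where $Y$ has law $G$. For small $\delta>0$, $F$ has a positive continuous density and finite information, and $F^{-1}(G(y))=y+\delta h(y)$. It also belongs to $\mathscr F_\varepsilon$, because $|G-\Phi|<\varepsilon$ on $(-a,a)$.

Put $\eta(y)=\int_0^y\psi'h'$, which is odd, bounded and not identically zero. Substitute $r=G(x)$, $s=G(y)$ in (2.1). The kernel becomes the covariance of the indicators of $\{Y\le x\}$ and $\{Y\le y\}$, so
$$V(F)=I^{-2}E_G(\psi+\delta\eta)^2.$$
By (1.3), $\psi'g$ is constant on $(-a,a)$, and hence $E_G\psi\eta=E_G\eta'=\int\psi'g\,h'=0$. Therefore
$$V(F)=\frac1I+\frac{\delta^2E_G\eta^2}{I^2}>\frac1I,$$
and this estimate does not attain the minimax variance over $\mathscr F_\varepsilon$.
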